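# An elementary convergence proof for Gutmann's radial basis function method

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Gutmann's method for global optimization, used with linear, thin plate spline or cubic basis functions, generates a dense sequence if infinitely many of its target values are low enough. We give a short, self-contained proof of this theorem. It rests on two estimates for one coefficient of a cardinal function. The first is the Cauchy–Schwarz inequality, and the second comes from integrating a square over all scales. No determinants, native spaces or Fourier transforms are needed, and the original upper limit on the polynomial degree disappears. The condition on the target values is the one used in Gutmann's proof. The condition printed in his report differs from it by one index, and we show by example that the printed form is insufficient when its exponent is positive.

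## 1 Introduction

Let $\mathcal D\subset\mathbb R^d$ be compact and let $f:\mathcal D\to\mathbb R$ be continuous. We are concerned with the problem

$$\text{(GOP)}\qquad \text{minimize } f(x),\quad x\in\mathcal D,$$

when values of $f$ are costly and nothing else about $f$ is known. Following an idea of Jones, Gutmann [3] interpolates the known values by a radial basis function and selects a target value. The next evaluation is made where the interpolant can be forced through the target with the least increase of its semi-norm.

The main result of [3], Theorem 7 there, concerns linear, thin plate spline and cubic basis functions. It says that the evaluation points are dense in $\mathcal D$ if infinitely many targets lie sufficiently far below the minimum of the interpolant. The best computed value then tends to the minimum of $f$.

The proof in [3] studies a coefficient $\mu_n(y)$ of the cardinal function at a candidate point $y$. Limits of determinants along subsequences show that $|\mu_n(y)|$ is large near the old points. The harder fact is that it stays bounded away from them. This is deduced from a theorem of a separate paper [4], which places smooth compactly supported functions in the native space of the basis function.

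We replace both parts by direct proofs of

$$B^{-1}\delta^{-\beta}\le|\mu_n(y)|\le A\,\delta^{-\kappa}.\tag{1.1}$$

Here $\delta$ is the distance from $y$ to the old points, $\kappa=1,2,3$ in the three cases, $0<\beta<\min\{\kappa,2\}$, and $A$ and $B$ are independent of $n$ and $y$. The theorem then follows from one chain of inequalities, for every polynomial degree that is admissible in the method. No lemma of [3] and no result of [4] is used.

Estimates like (1.1) are familiar as bounds on the power function (Wu and Schaback [14], Schaback [11]), and Vazquez and Bect [12] prove the density of expected improvement iterates by a similar plan. The main simplification here is the proof of the right-hand inequality, which needs only calculus. It adapts the decomposition of a potential into scales that is due to Fefferman and de la Llave [2].

One point about the statement needs attention. The hypothesis printed in [3] contains a distance $\Delta_n$, raised to a power $\rho/2$, whereas the proof given there uses $\Delta_{n+1}$. We prove the theorem with $\Delta_{n+1}$, for the whole range of $\rho$. For $\rho=0$ the two statements coincide. For $\rho>0$ the printed one is false.

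Sections 2 and 3 recall the interpolation problem and the method. The theorem is stated in Subsection 4.1 and proved in Subsection 4.2. Section 5 compares the proof with earlier arguments, and Section 6 contains the counterexample to the printed statement.

## 2 Interpolation and the semi-norm

Throughout the paper, $\phi$, $\kappa$ and $m_0$ are taken from one row of the table

$$\begin{array}{llll}
\phi(r)=r, & \kappa=1, & m_0=0 & \text{(linear)},\\
\phi(r)=r^2\log r, & \kappa=2, & m_0=1 & \text{(thin plate spline)},\\
\phi(r)=r^3, & \kappa=3, & m_0=1 & \text{(cubic)},
\end{array}\tag{2.1}$$

with $\phi(0)=0$. We put $\sigma=(-1)^{m_0+1}$ and fix an integer $m\ge m_0$. The norm on $\mathbb R^d$ is Euclidean, and $\Pi_m$ denotes the polynomials of degree at most $m$.

Let $\mathcal A$ be the space of functions

$$s=\sum_i\lambda_i\,\phi(\|\cdot-y_i\|)+p,\qquad p\in\Pi_m,\tag{2.2}$$

with finitely many centres $y_i$ and with coefficients that obey

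$$\sum_i\lambda_i\,q(y_i)=0\qquad\text{for all } q\in\Pi_m.\tag{2.3}$$

If $u\in\mathcal A$ has centres $z_j$ and coefficients $\nu_j$, we set

$$\langle s,u\rangle:=\sigma\sum_i\lambda_i\,u(y_i)=\sigma\sum_{i,j}\lambda_i\nu_j\,\phi(\|y_i-z_j\|).\tag{2.4}$$

The two sums agree by (2.3). The first involves only values of $u$ and the second is symmetric. Hence (2.4) is a symmetric bilinear form that does not depend on how $s$ and $u$ are written. In particular, centres may be repeated.

The definition of the method relies on the following classical fact. It is also a by-product of our argument (Remark 7).

**Theorem 1 (Micchelli [8]; see Powell [10])** *If the centres $y_i$ are distinct and $\lambda\ne0$ satisfies (2.3), then $\sigma\sum_{i,j}\lambda_i\lambda_j\phi(\|y_i-y_j\|)>0$.*

Thus the form (2.4) is positive semi-definite, and the Cauchy–Schwarz inequality holds for it.

A finite set $X$ is *unisolvent* if no nonzero element of $\Pi_m$ vanishes on it. Any data on such a set have exactly one interpolant in $\mathcal A$ with centres in $X$. Indeed, the linear system is square, and zero data give $\langle s,s\rangle=0$, hence $\lambda=0$, and then $p=0$.

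## 3 The method

Let $X_n=\{x_1,\dots,x_n\}\subset\mathcal D$ be unisolvent, and let $s_n$ be the interpolant to $f$ on $X_n$. For $y\in\mathcal D\setminus X_n$, the *cardinal function* $\ell$ is the interpolant on $X_n\cup\{y\}$ that vanishes on $X_n$ and has $\ell(y)=1$. Its coefficient at the centre $y$ is called $\mu_n(y)$. By (2.4),

$$w_n(y):=\sigma\mu_n(y)=\langle\ell,\ell\rangle.\tag{3.1}$$

This number is positive, because unisolvence rules out $\ell\in\Pi_m$.

Forcing the interpolant to take the value $f_n^*$ at $y$ adds $[f_n^*-s_n(y)]\,\ell$ to $s_n$. Since $\langle s_n,\ell\rangle=0$, the squared semi-norm grows by

$$g_n(y):=w_n(y)\,[s_n(y)-f_n^*]^2.\tag{3.2}$$

For $f_n^*=-\infty$ one takes $g_n:=w_n$, as in [3, Remark 2].

**Algorithm 2 (Gutmann [3])**

**Initial step:** *Evaluate $f$ on a unisolvent set $X_{n_0}\subset\mathcal D$.*

**Iteration step:** *For $n=n_0,n_0+1,\dots$, select a target $f_n^*\in[-\infty,\min_{\mathcal D}s_n]$, the right end point being allowed only when no point of $X_n$ minimizes $s_n$. Let $x_{n+1}$ be any minimizer of $g_n$ on $\mathcal D\setminus X_n$, and evaluate $f$ there.*

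## 4 Convergence

### 4.1 Statement of the results

Consider an infinite run of Algorithm 2. Let $\|\cdot\|_\infty$ be the maximum norm on $\mathcal D$, and write

$$\delta_n(y):=\min_{i\le n}\|y-x_i\|,\qquad \Delta_{n+1}:=\delta_n(x_{n+1})>0.$$

For any $\varepsilon>0$, the points $x_n$ with $\Delta_n\ge\varepsilon$ are at least $\varepsilon$ apart. As $\mathcal D$ is compact, there are only finitely many of them. Therefore

$$\Delta_n\to0\qquad(n\to\infty).\tag{4.1}$$

**Theorem 3** *Let $\phi$ be as in (2.1), and let $m\ge m_0$, $\tau>0$ and $0\le\rho<\min\{\kappa,2\}$. If a run of Algorithm 2 satisfies*

$$\min_{\mathcal D}s_n-f_n^*>\tau\,\Delta_{n+1}^{\rho/2}\,\|s_n\|_\infty\tag{4.2}$$

*for infinitely many $n$, then $(x_n)$ is dense in $\mathcal D$.*

This is Theorem 7 of [3] in the form in which it is proved there, without the restriction $m\le d+\kappa-1$. The condition printed in [3] is

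$$\min_{\mathcal D}s_n-f_n^*>\tau\,\Delta_{n}^{\rho/2}\,\|s_n\|_\infty.\tag{4.3}$$

The index changes in the course of that proof: formula (4.14) of [3] contains $\Delta_{n_k-1}$, but it is applied after (4.15) with $\Delta_{n_k}$, which amounts to (4.2). Proposition 8 shows that the two conditions cannot be exchanged when $\rho>0$. Condition (4.3) does suffice in the following cases.

**Corollary 4** *Let $\phi$, $m$, $\tau$ and $\rho$ be as in Theorem 3, and assume one of the following.*

*(i) $f_n^*=-\infty$ for infinitely many $n$.*

*(ii) $\rho=0$, and (4.3) holds for infinitely many $n$.*

*(iii) Condition (4.3) holds for all sufficiently large $n$.*

*Then $(x_n)$ is dense in $\mathcal D$, and $\min_{i\le n}f(x_i)\to\min_{\mathcal D}f$.*

**Proof:**
In each case (4.2) holds infinitely often. This is immediate for (i) and (ii). For (iii), note that (4.1) forces $\Delta_{n+1}\le\Delta_n$ for infinitely many $n$. The last assertion follows from density and the continuity of $f$. □

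### 4.2 Proof of Theorem 3

The first lemma says that $w_n$ is large near the old points.

**Lemma 5** *Let $0<\beta<\min\{\kappa,2\}$. There is a constant $B$ such that*

$$1\le B\,\delta_n(y)^\beta\,w_n(y),\qquad n\ge n_0,\quad y\in\mathcal D\setminus X_n.$$

**Proof:**
Evaluation on $X_{n_0}$ is injective on $\Pi_m$, so it has a linear left inverse. That is, there are fixed polynomials $L_1,\dots,L_{n_0}$ with $q=\sum_jq(x_j)L_j$ for all $q\in\Pi_m$.

Let $z\in X_n$ be nearest to $y$, and put $h=\|y-z\|=\delta_n(y)$ and $c_j=L_j(y)-L_j(z)$. Then $q(y)-q(z)-\sum_jc_jq(x_j)=0$ for $q\in\Pi_m$, so

$$u:=\phi(\|\cdot-y\|)-\phi(\|\cdot-z\|)-\sum_{j=1}^{n_0}c_j\,\phi(\|\cdot-x_j\|)$$

belongs to $\mathcal A$. The cardinal function $\ell$ vanishes at all these centres except $y$. Hence $\langle u,\ell\rangle=\sigma$, and the Cauchy–Schwarz inequality gives $1\le\langle u,u\rangle\,w_n(y)$. Moreover,

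$$\sigma\langle u,u\rangle=-2\phi(h)-2\sum_jc_j\big[\phi(\|y-x_j\|)-\phi(\|z-x_j\|)\big]+\sum_{j,k}c_jc_k\,\phi(\|x_j-x_k\|).$$

The $L_j$ and $\phi$ are Lipschitz continuous on bounded sets. So each $c_j$ and each square bracket is $O(h)$, uniformly in $y,z\in\mathcal D$. Since $h\le\operatorname{diam}\mathcal D$, we obtain $\langle u,u\rangle\le2|\phi(h)|+O(h^2)\le Bh^\beta$. □

The second lemma says that $w_n$ is bounded away from the old points, however many there are. We place a bump on every centre. When the bumps are narrow, the one at $y$ cannot be cancelled by the others, and integration over all widths turns their squared $L^2$ norm into the squared semi-norm.

**Lemma 6** *There is a constant $A$, depending only on $\phi$ and $d$, such that*

$$\delta_n(y)^\kappa\,w_n(y)\le A,\qquad n\ge n_0,\quad y\in\mathcal D\setminus X_n.$$

**Proof:**
Fix a radial function $b\in C^\infty(\mathbb R^d)$ that vanishes for $\|z\|\ge\frac12$ and has $\int b^2=1$. For a unit vector $e$, let

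$$\psi(r):=\int_{\mathbb R^d}b(z)\,b(z-re)\,dz,\qquad r\in\mathbb R.$$

This function does not depend on $e$. It is smooth, even and bounded, and $\psi(0)=1$.

Let $\lambda_0,\dots,\lambda_n$ be the coefficients of $\ell$ at the centres $y_0=y$ and $y_i=x_i$, $1\le i\le n$. Put $r_{ij}=\|y_i-y_j\|$ and $\delta=\delta_n(y)$. For $t>0$ we have

$$Q(t):=\sum_{i,j}\lambda_i\lambda_j\,\psi(t\,r_{ij})=\int_{\mathbb R^d}\Big(\sum_i\lambda_i\,b(z-ty_i)\Big)^2dz\ \ge\ 0.$$

If $t\ge1/\delta$, all terms with $i\ne0$ vanish on the ball $\|z-ty_0\|<\frac12$, so $Q(t)\ge\lambda_0^2$. Therefore

$$\int_0^\infty Q(t)\,\frac{dt}{t^{\kappa+1}}\ \ge\ \frac{\lambda_0^2\,\delta^\kappa}{\kappa}.\tag{4.4}$$

To evaluate this integral term by term, we subtract a Taylor polynomial from $\psi$. Let $a=0$ if $\kappa=1$, and $a=\psi''(0)/2$ otherwise. Condition (2.3) gives

$$\sum_{i,j}\lambda_i\lambda_j=0\qquad\text{and}\qquad a\sum_{i,j}\lambda_i\lambda_j\,r_{ij}^2=-2a\,\Big\|\sum_i\lambda_iy_i\Big\|^2=0,\tag{4.5}$$

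because $m\ge1$ when $\kappa\ge2$. So the integral in (4.4) equals $\sum_{i,j}\lambda_i\lambda_jI(r_{ij})$, where

$$I(r):=\int_0^\infty\Big[\psi(rt)-1-a\,r^2t^2\,\mathbf 1_{\{t\le1\}}\Big]\frac{dt}{t^{\kappa+1}}.$$

This integral converges absolutely: the bracket is bounded, and as $t\to0$ it is $O(t^2)$ if $\kappa=1$ and $O(t^4)$ otherwise. We have $I(0)=0$, and for $r>0$ the substitution $v=rt$ yields

$$I(r)=r^\kappa\Big[I(1)-a\int_1^rv^{1-\kappa}\,dv\Big]=\begin{cases}I(1)\,r,&\kappa=1,\\ I(1)\,r^2-a\,r^2\log r,&\kappa=2,\\ (I(1)-a)\,r^3+a\,r^2,&\kappa=3.\end{cases}$$

Thus $I(r)$ is $c\,\phi(r)$, with $c$ depending only on $\phi$ and $b$, plus a multiple of $r^2$ when $\kappa\ge2$. That multiple drops out of the double sum, as in (4.5). Hence (4.4) reads

$$c\sum_{i,j}\lambda_i\lambda_j\,\phi(r_{ij})\ \ge\ \frac{\lambda_0^2\,\delta^\kappa}{\kappa}.\tag{4.6}$$

By (3.1), both $\lambda_0$ and the double sum equal $\sigma w_n(y)$. Division by $w_n(y)$ gives the lemma with $A=\kappa|c|$. □

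**Proof of Theorem 3:**
Fix $\beta$ with $\rho<\beta<\min\{\kappa,2\}$. Let $n$ satisfy (4.2), and put $h=\Delta_{n+1}$ and $\theta=1+2/(\tau h^{\rho/2})$. We claim that

$$w_n(x_{n+1})\le\theta^2\,w_n(y),\qquad y\in\mathcal D\setminus X_n.\tag{4.7}$$

If $f_n^*=-\infty$, this holds because $x_{n+1}$ minimizes $w_n$. Otherwise $\eta:=\min_{\mathcal D}s_n-f_n^*$ is finite and positive, and (4.2) gives

$$\eta\le s_n-f_n^*\le\eta+2\|s_n\|_\infty\le\theta\eta\qquad\text{on }\mathcal D.$$

So (4.7) follows from $g_n(x_{n+1})\le g_n(y)$.

Now Lemma 6, inequality (4.7) and Lemma 5, in this order, show that every $y\in\mathcal D\setminus X_n$ satisfies

$$\delta_n(y)^\kappa\le\frac{A}{w_n(y)}\le\frac{A\,\theta^2}{w_n(x_{n+1})}\le AB\,\theta^2h^\beta=AB\Big(h^{\beta/2}+\frac2\tau\,h^{(\beta-\rho)/2}\Big)^2.\tag{4.8}$$

By (4.1), the right-hand side tends to zero as $n\to\infty$ through the indices that satisfy (4.2). Hence so does $\max_{y\in\mathcal D}\delta_n(y)$, which means that $(x_n)$ is dense. □

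**Remark 7** The derivation of (4.6) uses only that the centres are distinct and that $\lambda$ satisfies (2.3). Any centre can play the part of $y_0$, with $\delta$ its distance to the others. So the left-hand side of (4.6) is positive for every such $\lambda\neq0$. To find the sign of $c$, take $m=m_0$. If $\kappa=1$, the coefficients $(1,-1)$ at unit distance give the double sum $-2$. Otherwise the coefficients $(1,-2,1)$ at collinear points with unit spacing give $2\phi(2)-8\phi(1)>0$. Thus $c$ has the sign $\sigma$, which proves Theorem 1. The proof of Theorem 3 therefore depends on no cited result.

## 5 Relations to earlier arguments

The plan of bounding $w_n$ from both sides, and the comparison (4.7), are Gutmann's. Lemma 5 replaces Lemmas 12 and 13 of [3], with their determinants, auxiliary sequences and appeal to the variational principle. Lemma 6 replaces Definition 5, Proposition 6 and Lemma 14 of [3], and with them the dependence on [4].

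The quantity $1/w_n$ is the square of the power function or, in statistical terms, the conditional variance (see [3, Section 5]). In this language the proof of Lemma 5 is the standard device of bounding the power function by one convenient formula that is exact on $\Pi_m$, as in Wu and Schaback [14]. Our formula uses only the nearest point and the initial points, so $\mathcal D$ needs no regularity.

The estimate in Lemma 6 is not new either. Schaback [11] derives such lower bounds on the power function from generalized Fourier transforms. For $\kappa=1$ the estimate corresponds to Pitt's strong local nondeterminism of Lévy's Brownian motion [9, Lemma 7.1]. For positive definite kernels, the usual proof tests the interpolation error on a bump function in the native space. This is done by De Marchi, Schaback and Wendland [1], by Vazquez and Bect [12], and by Wenzel, Santin and Haasdonk [13], whose stabilized greedy rule is (4.7) with a fixed $\theta$. Karvonen [7] describes which translation-invariant positive definite kernels admit such bumps.

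The shortest alternative to our proof that we know would transfer these arguments to the functions (2.1). The bump function step is brief, but only after one has shown that a bump has finite semi-norm. That requires [4], or else the generalized Fourier transform of $\phi$, the Fourier representation of the form (2.4), and Fourier inversion. Lemma 6 needs none of these, because the semi-norm of $b$ is never formed and we never leave the space $\mathcal A$.

The idea of integrating autocorrelations of bumps over all scales comes from the decomposition of the Coulomb potential by Fefferman and de la Llave [2], which Hainzl and Seiringer [5] extend to a large class of radial functions that decay at infinity. Hess-Childs, Rosenzweig and Serfaty [6] truncate a scale integral for Riesz potentials to control nearest-neighbour distances by an energy, which is close in spirit to (4.4). Our contribution is to apply this idea to the coefficients of the cardinal function, and so to obtain a complete elementary proof of Theorem 3.

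## 6 The condition on the target values

Condition (4.3) has the attraction that it can be checked before $x_{n+1}$ is computed. However, one very local step makes $\Delta_n$ tiny, and (4.3) then allows the next step to be local too.

**Proposition 8** *Let $\phi$ be as in (2.1), and let $\tau>0$ and $\rho>0$. Take $\mathcal D=[0,1]$, $m=\kappa$, $f(x)=x^\kappa$, and the initial points $i/\kappa$, $i=0,\dots,\kappa$. There is a run of Algorithm 2 in which (4.3) holds at every second iteration, but all new points lie in $[0,\frac12]$.*

Since $d=1$, the degree $m=\kappa$ is within the range allowed in [3, Theorem 7].

**Proof:**
As $f\in\Pi_m$, we always have $s_n=f$, $\min_{\mathcal D}s_n=0$ and $\|s_n\|_\infty=1$. The target $f_n^*=-t^\kappa$, where $0<t\le1$, gives

$$g_n(y)=w_n(y)\,(y^\kappa+t^\kappa)^2.$$

This function is continuous off $X_n$, because the nonsingular system that defines $\ell$ depends continuously on $y$. It tends to infinity at $X_n$ by Lemma 5, so it has a minimizer.

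Lemma 5 with $\beta=\frac12$ also gives $g_n(y)\ge y^{2\kappa}/B$, since $\delta_n\le1$. If $\delta_n(t)\ge t/2$, Lemma 6 gives $g_n(t)\le2^{\kappa+2}A\,t^\kappa$. From $g_n(x_{n+1})\le g_n(t)$ we obtain a constant $K$, independent of $n$ and $t$, such that

$$f_n^*=-t^\kappa\ \text{ and }\ \delta_n(t)\ge t/2\quad\Longrightarrow\quad x_{n+1}\le K\sqrt t.\tag{6.1}$$

We choose the targets two at a time. Given $X_{n-1}$, let $\xi$ be its least positive element. Pick first $t\in(0,\xi/2]$ and then $v\in(0,t]$ so small that

$$K\sqrt t\le\tfrac12,\qquad K\sqrt v\le t/2,\qquad \tau\,(K\sqrt v)^{\rho/2}<t^\kappa.$$

Set $f_{n-1}^*=-v^\kappa$. Since $\delta_{n-1}(v)=v$, implication (6.1) gives $x_n\le K\sqrt v\le t/2$. Also $\Delta_n\le x_n$, because $0\in X_{n-1}$.

Next set $f_n^*=-t^\kappa$. Then (4.3) holds, by the third inequality above. No point of $X_n$ lies in $(t/2,2t)$, so $\delta_n(t)\ge t/2$, and (6.1) gives $x_{n+1}\le\frac12$. Repeating this for $n=n_0+1,n_0+3,\dots$ produces the required run. □

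The run never visits $(\frac34,1)$. It is therefore unchanged if $f$ is altered smoothly inside that interval so as to take a negative value, and it then misses the global minimum. A user who wants to test (4.3) with $\rho>0$ can rely on Corollary 4(iii) instead.

## 7 Conclusions

For linear, thin plate spline and cubic basis functions, and under condition (4.2), the density of Gutmann's iterates follows from the Cauchy–Schwarz inequality and one integral over scales. The argument covers every compact domain and every degree $m\ge m_0$. It also bounds the largest gap in $X_n$, through (4.8), at each iteration that satisfies (4.2).

Lemma 6 uses the behaviour of $\phi$ under dilation, so it does not extend to multiquadrics or Gaussians. These are excluded from the theorem of [3] as well, and we make no claim about them.
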